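\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Limits to Massive Data Compression\\ when the Noise Depends on Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MOPED algorithm reduces a dataset to one linear combination per parameter, with weights computed from a fiducial model. We ask how much better any fixed set of weights can do when the fiducial noise may be wrong. The mean and covariance are linear in $M$ parameters, and the ratio of true to fiducial variance varies by at most a factor $\rho$. Information is measured by the mean term of the gaussian Fisher matrix, which dominates for bright sources. For fixed $\rho$ and large $M$, we prove that the best worst-case loss forms a staircase. With $k$ numbers, where $M^d\le k\ll M^{d+1}$ and $d$ is a positive integer, the fraction lost tends to $T_d((\rho+1)/(\rho-1))^{-2}$, where $T_d$ is the Chebyshev polynomial. No scheme with $o(M^2)$ numbers therefore improves on the limiting guarantee of MOPED. A loss of at most $\eps$ requires of order $M^{d_*}$ numbers, with $d_*\simeq\frac14\sqrt\rho\,\ln(4/\eps)$ for large $\rho$ and small $\eps$. These exact results allow correlated noise. For pure photon noise we show that the first two steps are unchanged, even for non-negative mixtures of templates. If templates may take either sign, the photon-noise exponent lies between $2d_*/\pi$ and $d_*$ for every $\rho$ and $\eps$.
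\end{abstract}

\section{Introduction}

A survey which compresses all its objects with the same weights must choose those weights before it knows what the objects are. For a linear model with known noise this costs nothing. If the noise depends on the parameters, as photon noise does, each object has its own best weights, and a common choice loses information. This paper determines how quickly the loss can be reduced by keeping more numbers.

Building on Tegmark, Taylor \& Heavens (1997), Heavens, Jimenez \& Lahav (2000, hereafter HJL) showed that $M$ linear combinations preserve the Fisher matrix of $M$ parameters at a fiducial model, provided the covariance is known. Their method is now called MOPED. In a two-parameter test with photon noise they found that a badly wrong fiducial model did little harm. They proposed the method for recovering free-form star formation histories, which involve many more parameters.

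Later work has treated nonlinear compression to the score (Alsing \& Wandelt 2018), the estimation of parameter-dependent covariances (Heavens et al.\ 2017) and false likelihood peaks (Graff, Hobson \& Lasenby 2011). Asgari \& Schneider (2015) added weights built from second derivatives, and Pyne et al.\ (2026) give a recent guide to the field. Upper bounds on the loss caused by wrong weights are classical. We know of no matching lower bounds for arbitrary sets of weights when the parameters are many.

We give such bounds here, for models whose mean and covariance are linear in the parameters. When correlated noise is allowed, a simple extension of MOPED to $M^d$ numbers has, for large $M$, the best worst-case loss among all schemes with $o(M^{d+1})$ numbers. Photon noise is harder to treat, because the covariance is diagonal and is fixed by the mean. We show that these restrictions lower the exponent of $M$ by a factor of at most $\pi/2$, if templates of either sign are allowed.

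Section 2 defines the loss and gives the upper bound, together with a lemma used in all the lower bounds. Section 3 solves the general case, and section 4 treats photon noise, with two proofs deferred to the appendix. Section 5 compares the results and methods with earlier work.

\section{Method}

The data $x\in\mathbb R^N$ have mean and covariance
\begin{equation}
\mu(\theta)=S\theta,\qquad C(\theta)=\sum_{\alpha=1}^M\theta_\alpha C_\alpha .
\end{equation}
The $M$ columns of $S$, which we call templates, are linearly independent, and the $C_\alpha$ are symmetric. Photon noise is the case $C=\diag(\mu)$, as in HJL.

A compression is a map $y=B^tx$, where $B$ has linearly independent columns. Only their span $V$ matters. The information carried by the mean, before and after compression, is
\begin{equation}\label{fisher}
F=S^tC^{-1}S,\qquad F_V=S^tB\,(B^tCB)^{-1}B^tS .
\end{equation}
Here $C$ is evaluated at the true parameters, so the correlations of $y$ are treated exactly. We define the loss by
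\begin{equation}
\ell(V,\theta)=\max_{u\ne0}\left(1-\frac{u^tF_Vu}{u^tFu}\right).
\end{equation}
The error bar on the worst-affected combination of parameters grows by a factor $(1-\ell)^{-1/2}$. If $\dim V<M$, then $\ell=1$.

The complete gaussian Fisher matrix has a further term, $\frac12{\rm Tr}[C^{-1}C_\alpha C^{-1}C_\beta]$, and similarly after compression. Under a change of brightness $\theta\to A\theta$ this term scales as $A^{-2}$, whereas (\ref{fisher}) scales as $A^{-1}$. Thus $\ell$ is the loss of complete gaussian information in the bright limit. We leave the brightness free, so our lower bounds also hold for the complete gaussian Fisher matrix.

Write $\|v\|_C^2=v^tCv$, and let $f=C^{-1}Su$ be the ideal weight vector for the direction $u$. Then $\|f\|_C^2=u^tFu$. The $C$-orthogonal projection of $f$ onto $V$ is $B(B^tCB)^{-1}B^tSu$, whose squared norm is $u^tF_Vu$. Hence
\begin{equation}\label{dist}
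\ell(V,\theta)=\max_{u\ne0}\ \min_{b\in V}\ \frac{\|f-b\|_C^2}{\|f\|_C^2}.
\end{equation}

\subsection{Fiducial model}

Let $\theta_0$ be a fiducial parameter vector, with $C_0=C(\theta_0)$ positive definite. Given $\rho>1$, we allow the true parameters to lie anywhere in the convex cone
\begin{equation}
\Theta_\rho=\{\theta:\ aC_0\le C(\theta)\le\rho aC_0\ \text{ for some }a>0\},
\end{equation}
where the inequalities are between quadratic forms. For photon noise, this says that the ratio of the true to the fiducial spectrum varies across the pixels by at most a factor $\rho$.

The best guarantee that $k$ numbers can give is
\begin{equation}
E(M,k)=\sup_{\rm models}\ \inf_{\dim V\le k}\ \sup_{\theta\in\Theta_\rho}\ \ell(V,\theta).
\end{equation}
The number of pixels is unrestricted, and $V$ may be chosen with full knowledge of the model. We write $E_{\rm ph}$ when the models are restricted to photon noise. We write $E_{\rm mix}$ when, in addition, the templates are positive and $\theta$ ranges only over non-zero non-negative vectors; these must include $\theta_0$ and lie in $\Theta_\rho$. This last case describes a free-form star formation history. Clearly $E_{\rm mix}\le E_{\rm ph}\le E$.

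The results involve the constants
\begin{equation}
\kappa=\frac{\rho-1}{\rho+1},\qquad
\xi=\arcosh\frac1\kappa=\ln\frac{\sqrt\rho+1}{\sqrt\rho-1},\qquad
\eps_d=\frac1{T_d(1/\kappa)^2}=\sech^2(d\xi),
\end{equation}
where $d\ge1$ is an integer. We shall twice use the Poisson kernel
\begin{equation}\label{poisson}
\frac1{1-\kappa\cos\Phi}=\coth\xi\sum_{r\in\mathbb Z}e^{-\xi|r|}e^{ir\Phi}
\end{equation}
and the geometric sums
\begin{equation}\label{sums}
\sum_{r\equiv0\ ({\rm mod}\ 2d)}e^{-\xi|r|}=\coth(d\xi),\qquad
\sum_{r\equiv d\ ({\rm mod}\ 2d)}e^{-\xi|r|}=\frac1{\sinh(d\xi)}.
\end{equation}

\subsection{Adding weight vectors}

Put $R(\theta)=C_0^{-1}C(\theta)$, and define
\begin{equation}
V_d={\rm span}\{R(\theta)^{d-1}C_0^{-1}Su:\ \theta,u\in\mathbb R^M\}.
\end{equation}
Expanding the product shows that $\dim V_d\le M^d$. The space $V_1$ is the span of the MOPED vectors. For photon noise, $V_d$ is spanned by the pixelwise products of $d$ templates, each divided by the fiducial spectrum. The following bound is the usual Chebyshev estimate for conjugate gradients.

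\begin{lemma}\label{upper}
For every model and every $\theta\in\Theta_\rho$, $\ \ell(V_d,\theta)\le\eps_d$.
\end{lemma}

\begin{proof}
The loss is independent of brightness, so we scale $\theta$ until the eigenvalues of $R=R(\theta)$ lie in $[1-\kappa,1+\kappa]$. We have $R(\theta+s\theta_0)=R+sI$ and $C_0^{-1}Su=Rf$. Thus $V_d$ contains $(R+sI)^{d-1}Rf$ for all $s$, and hence contains $Rf,\ldots,R^df$.

The polynomial $Q(z)=T_d((1-z)/\kappa)/T_d(1/\kappa)$ has $Q(0)=1$, so $b=f-Q(R)f$ lies in $V_d$. Since $CR$ is symmetric, $R$ is self-adjoint in the $C$ inner product. Therefore $\|f-b\|_C\le\|f\|_C/T_d(1/\kappa)$, and (\ref{dist}) gives the result.
\end{proof}

\subsection{A test for lost information}

For a lower bound we need many ideal weight vectors, each with a substantial component in a direction of its own. A small space must miss one of these directions.

\begin{lemma}\label{test}
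Suppose $C_0=I$. Consider a finite list of cases $(\theta,u,w)$, with $\theta\in\Theta_\rho$, $u\ne0$ and $w$ a Euclidean unit vector. Assume that
\begin{enumerate}
\item[(i)] for every $v\in\mathbb R^N$, the average of $(v^tw)^2$ over the list is at most $|v|^2/D$;
\item[(ii)] in every case, $|w^tf|\ge\Lambda\,\|f\|_C\,\|w\|_{C^{-1}}$, where $C=C(\theta)$ and $f=C^{-1}Su$.
\end{enumerate}
Then for every $V$ of dimension at most $k$, some case has
\begin{equation}
\sqrt{\ell(V,\theta)}\ \ge\ \Lambda-\sqrt{\rho k/D}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the Euclidean projection onto $V$. Summing (i) over an orthonormal basis of $V$ shows that some case has $|Pw|^2\le k/D$. In that case let $b$ be the $C$-orthogonal projection of $f$ onto $V$, and let $aI\le C\le\rho aI$. Then $|b|\le a^{-1/2}\|f\|_C$ and $\|w\|_{C^{-1}}\ge(\rho a)^{-1/2}$. Consequently
\[
|w^tf|\ \le\ \|w\|_{C^{-1}}\|f-b\|_C+|Pw|\,|b|
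\ \le\ \left(\sqrt{\ell(V,\theta)}+\sqrt{\rho k/D}\right)\|f\|_C\,\|w\|_{C^{-1}},
\]
and (ii) completes the proof.
\end{proof}

\section{The general case}

\begin{theorem}\label{general}
Let $\rho>1$ and $M>d\ge1$. If $k\ge M^d$, then $E(M,k)\le\eps_d$. For every $k$,
\begin{equation}\label{treebound}
\sqrt{E(M,k)}\ \ge\ \sqrt{\eps_d}-\sqrt{\frac{\rho k}{M\lfloor(M-1)/d\rfloor^d}}.
\end{equation}
Hence, for fixed $\rho$ and $d$, $\ E(M,k)\to\eps_d$ as $M\to\infty$ with $M^d\le k=o(M^{d+1})$.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{upper}. For the lower bound we first construct one chain of correlated pixels, and then let the parameters choose among many such chains.

\emph{The chain.} Consider the operator $v(l)\mapsto\frac12[v(l-1)+v(l+1)]$ on functions on the integers modulo $2d$. Restrict it to even functions, with orthonormal basis $\delta_0$, $(\delta_l+\delta_{-l})/\sqrt2$ for $0<l<d$, and $\delta_d$. Its matrix $J$, indexed by $0,\ldots,d$, is symmetric and tridiagonal, with zero diagonal and norm 1.

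Let $G=(I-\kappa J)^{-1}$. The Fourier modes of the cycle have eigenvalues $\cos(\pi r/d)$, so (\ref{poisson}) and (\ref{sums}) give
\begin{equation}\label{green}
G_{00}=G_{dd}=\coth\xi\,\coth(d\xi),\qquad G_{0d}=\frac{\coth\xi}{\sinh(d\xi)}.
\end{equation}

\emph{The model.} Put $q=\lfloor(M-1)/d\rfloor$. The pixels are the vertices of $M$ rooted trees of depth $d$. Every vertex other than a leaf has $q$ children, joined to it by edges labelled $1,\ldots,q$. Template $\alpha$ is the indicator of the root of tree $\alpha$.

Let $H_{l,t}$ be the adjacency matrix of all the edges with label $t$ between depths $l-1$ and $l$. We take one of the $C_\alpha$ to be $I$, another $dq$ to be the $H_{l,t}$, and any others to be zero. The fiducial model has $C_0=I$.

\emph{The cases.} For each word $t=(t_1,\ldots,t_d)\in\{1,\ldots,q\}^d$, choose $\theta$ so that
\[
C=I-\kappa\sum_{l=1}^dJ_{l-1,l}\,H_{l,t_l}.
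\]
Each vertex is now coupled to at most one child and at most one parent. The matrix therefore splits into blocks along paths, and each block is a principal submatrix of $I-\kappa J$. Its eigenvalues lie in $[1-\kappa,1+\kappa]$, so $\theta\in\Theta_\rho$. The path from a root ends at the leaf with address $t$, and its block is the whole of $I-\kappa J$.

For each tree $\alpha$ and word $t$, let $Su$ be the indicator of the root and $w$ the indicator of that leaf. These $Mq^d$ vectors $w$ are orthonormal, so condition (i) holds with $D=Mq^d$. Also $\|f\|_C^2=G_{00}$, $\|w\|_{C^{-1}}^2=G_{dd}$ and $w^tf=G_{0d}$. By (\ref{green}), condition (ii) holds with $\Lambda=\sech(d\xi)$, and Lemma \ref{test} gives (\ref{treebound}).
\end{proof}

\subsection{Size of the compressed dataset}

For $0<\eps<1$, let $K$ be the least $k$ with $E(M,k)\le\eps$, and define $K_{\rm ph}$ and $K_{\rm mix}$ in the same way. The first step of the staircase at or below $\eps$ is
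\begin{equation}
d_*=\left\lceil\frac{\arcosh(\eps^{-1/2})}{\xi}\right\rceil ,
\end{equation}
which is close to $\frac14\sqrt\rho\,\ln(4/\eps)$ for large $\rho$ and small $\eps$. If $d_*=1$, then $K=M$. Otherwise $\eps<\eps_{d_*-1}$, and we apply (\ref{treebound}) with $d=d_*-1$. In either case, for all large $M$,
\begin{equation}\label{count}
c(\rho,\eps)\,M^{d_*}\ \le\ K\ \le\ M^{d_*},\qquad c(\rho,\eps)>0.
\end{equation}
The first three steps of the staircase are as follows.

\begin{center}
\begin{tabular}{cccc}
\hline
$\rho$ & $M\le k\ll M^2$ & $M^2\le k\ll M^3$ & $M^3\le k\ll M^4$\\
\hline
4 & 0.360 & 0.048 & 0.0055\\
9 & 0.640 & 0.221 & 0.061\\
100 & 0.961 & 0.855 & 0.710\\
\hline
\end{tabular}
\end{center}

\section{Worked examples: photon-limited spectra}

The tree relies on correlations to carry the ideal weights from a root to a distant leaf. Photon noise has no correlations, so we need a different mechanism. We use spectra which are polynomials of low degree in some sign patterns, but whose reciprocals have a large component of high degree.

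Fix positive integers $m,n,p,q$, and let $L$ be the least power of two exceeding $q$. Let $h_1,\ldots,h_q$ be distinct non-constant rows of the Sylvester--Hadamard matrix of order $L$. They are orthogonal functions on $\{1,\ldots,L\}$, with values $\pm1$ and mean zero.

The pixels form $m$ blocks, and within a block they are labelled by $z\in\{1,\ldots,L\}^n$. For $A\subseteq\{1,\ldots,n\}$ and labels $t_i\in\{1,\ldots,q\}$, $i\in A$, put
\begin{equation}
\chi_{A,t}(z)=\prod_{i\in A}h_{t_i}(z_i).
\end{equation}
These functions are mutually orthogonal. The templates are the block indicators $1_\nu$, $\nu=1,\ldots,m$, and the $\chi_{A,t}$ with $1\le|A|\le p$, repeated on every block. Their number is
\begin{equation}\label{M}
M=m+\sum_{r=1}^p\binom nr q^r .
\end{equation}
The fiducial spectrum is 1 in every pixel, so $C_0=I$.

For a word $t\in\{1,\ldots,q\}^n$, write $\sigma_i=h_{t_i}(z_i)$. If $z$ is uniformly distributed, the $\sigma_i$ are independent unbiased signs. We write $\av{\cdot}$ for the average over them, and reduce all polynomials in them using $\sigma_i^2=1$.

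\begin{lemma}\label{signs}
Let $X(\sigma)$ be a polynomial of degree at most $p$ which is positive on $\{\pm1\}^n$, with $\max X\le\rho\min X$ there. Let $W(\sigma)\ne0$ be a polynomial whose monomials all have degree at least $j$. Then Lemma \ref{test} applies to the model above, with true spectra $X(\sigma)$ and
\begin{equation}\label{Lambda}
D=mq^j,\qquad \Lambda=\frac{|\av{W/X}|}{\sqrt{\av{1/X}\av{W^2/X}}}.
\end{equation}
\end{lemma}

\begin{proof}
There is one case for each block $\nu$ and word $t$. The spectrum $X(\sigma)$, repeated on every block, is a combination of the templates, and its parameters lie in $\Theta_\rho$. Take $Su=1_\nu$, so that $f=1_\nu/X$, and take $w$ proportional to $1_\nu W$. This gives the stated $\Lambda$.

Let $e_{\nu,A,t}$ be the unit vector along $1_\nu\chi_{A,t}$. Then $w=\sum_{|A|\ge j}c_Ae_{\nu,A,t}$ with $\sum c_A^2=1$, so
\[
(v^tw)^2\le\sum_{|A|\ge j}(v^te_{\nu,A,t})^2 .
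\]
The distinct vectors $e_{\nu,A,t}$ are orthonormal, and each occurs in a fraction $1/(mq^{|A|})$ of the cases. Averaging gives condition (i).
\end{proof}

In each application we choose $q$ so that the sum in (\ref{M}) is at most $M/2$, and let $m\ge M/2$ make up the remainder.

\subsection{Non-negative mixtures}

\begin{theorem}\label{mix}
Let $\rho>1$, $d\ge1$ and $M\ge2d$. For every $k$,
\begin{equation}
\sqrt{E_{\rm mix}(M,k)}\ \ge\ \Lambda_d-\sqrt{\frac{2\rho k}{M\lfloor M/(2d)\rfloor^d}},
\end{equation}
where $\Lambda_1^2=\eps_1$, $\ \Lambda_2^2=\eps_2$, and for all $d$
\begin{equation}\label{Lambdad}
\Lambda_d\ \ge\ \max\left\{\left(\frac{\kappa}{2e}\right)^d,\ 1-\frac{d\,2^d}{\rho-1}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Take $p=1$, $n=j=d$ and $q=\lfloor M/(2d)\rfloor$. Replace the templates by $1+\kappa1_\nu$ and $1+\kappa h_t(z_i)$. The first $m$ of these sum to a constant, so the span is unchanged and the fiducial spectrum is a non-negative mixture. All the new templates take values in $[1-\kappa,1+\kappa]$, so every non-negative mixture lies in $\Theta_\rho$.

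Apply Lemma \ref{signs} with $W=\prod_i\sigma_i$ and $X=1+(\kappa/d)\sum_i\sigma_i$, which is an equal mixture of $d$ templates. If $r$ of the signs are positive, then $X=(2\kappa/d)(r+\tau)$, where $\tau=d/(\rho-1)$. Thus $\Lambda$ equals
\[
\Lambda_d=\sum_{r=0}^d\binom dr\frac{(-1)^r}{r+\tau}\Bigg/\sum_{r=0}^d\binom dr\frac1{r+\tau}.
\]
Direct evaluation gives $\Lambda_1=\kappa$ and $\Lambda_2=1/(2\kappa^{-2}-1)$, as required.

The numerator equals $d!/[\tau(\tau+1)\cdots(\tau+d)]$, and the denominator is at most $2^d/\tau$. The first bound in (\ref{Lambdad}) follows from $d!\ge(d/e)^d$ and $d/(\tau+d)=1-1/\rho\ge\kappa$. The terms of the denominator with odd $r$ sum to at most $2^{d-1}$, and the whole denominator is at least $1/\tau$. Hence $\Lambda_d\ge1-2^d\tau$, which is the second bound.
\end{proof}

The first two steps of the staircase are therefore exact for non-negative mixtures with photon noise. The count (\ref{count}) holds for $K_{\rm mix}$ and $K_{\rm ph}$ whenever $d_*\le3$.

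For example, suppose that every template is within a factor of two of the fiducial spectrum, so that $\rho=4$. MOPED can then lose 36 per cent of the information. For large $M$, no choice of $o(M^2)$ weights can guarantee a smaller limiting loss. The $M(M+1)/2$ weights spanning $V_2$ reduce the loss to 4.8 per cent, and a further fixed reduction needs of order $M^3$.

\subsection{Higher steps}

With templates of either sign, such as eigenspectra, every step of the staircase persists up to a comparable power of $M$.

\begin{theorem}\label{photon}
Fix $\rho>1$, an integer $d\ge1$ and a real number $c>0$.
\begin{enumerate}
\item[(a)] If $c<1+2d/\pi$, then $\ \liminf_{M\to\infty}E_{\rm ph}(M,M^c)\ge\eps_d$.
\item[(b)] If $c<1+0.724\,d$, then $\ \liminf_{M\to\infty}E_{\rm ph}(M,M^c)\ge1-\tanh(d\xi)\ge\eps_d/2$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. In (a), the fluxes are made to approximate the eigenvalues of the chain in section 3, while the degree of $X$ is only about $\pi/(2d)$ times that of $W$.

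Applying (a) with $d=d_*-1$, or using $K_{\rm ph}=M$ if $d_*=1$, we obtain for every $\rho>1$ and $0<\eps<1$
\begin{equation}\label{exponent}
1+\frac2\pi(d_*-1)\ \le\ \liminf_{M\to\infty}\frac{\ln K_{\rm ph}}{\ln M}
\ \le\ \limsup_{M\to\infty}\frac{\ln K_{\rm ph}}{\ln M}\ \le\ d_* .
\end{equation}
As $\eps\to0$ at fixed $\rho$, the largest $d$ with $\eps_d/2>\eps$ differs from $d_*$ by a bounded amount. Part (b) then raises the lower bound to $(0.724-o(1))\,d_*$.

\subsection{A noise range which grows with $M$}

Theorem \ref{photon} holds $\rho$ fixed. A quadratic choice of $X$, also treated in the appendix, gives a bound which is explicit in all the variables.

\begin{theorem}\label{explicit}
Let $\rho>1$, $d\ge1$ and $M\ge16d^2$. For every $k$,
\begin{equation}
\sqrt{E_{\rm ph}(M,k)}\ \ge\ \sech\frac{\pi d}{\sqrt{\rho-1}}
-\sqrt{\frac{2\rho k}{M\lfloor\sqrt M/(2d)\rfloor^{2d}}}.
\end{equation}
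\end{theorem}

For instance, take $M\ge100$, $\rho=M+1$ and $d=\lfloor\sqrt M/10\rfloor$. The first term exceeds $0.95$, and the second is below $0.05$ whenever $k\le25^d/1000$. Every such compression loses more than 80 per cent of the information in some direction, for some allowed spectrum. In this model, keeping even a fifth of the information everywhere takes exponentially many numbers in $\sqrt M$.

\section{Comparison with earlier bounds}

The case $d=1$ of Lemma \ref{upper} is the Kantorovich bound for least squares with incorrect weights (Tukey 1948; Bloomfield \& Watson 1975). Its sharpness is classical, but that statement concerns a prescribed weighting. Theorems \ref{general} and \ref{mix} show that the same loss remains when the weights are tailored to the model and are far more numerous than the parameters.

By (\ref{dist}), our problem is that of finding one subspace which approximates the solutions of a family of linear systems. This is the subject of reduced-basis methods, where polynomial spaces like $V_d$ are standard (Bachmayr \& Cohen 2017; Cohen et al.\ 2023). We claim no novelty for Lemma \ref{upper}. Bachmayr, Cohen \& Dahmen (2018) compare polynomial expansions with optimal subspaces, and give examples with infinitely many parameters in which the latter converge no faster. Our bounds concern the loss itself at each power of $M$, and its dependence on $\rho$.

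For two templates with photon noise, the ideal weights are given by a Cauchy kernel. Its low-rank approximation is governed by Zolotarev numbers (Beckermann \& Townsend 2017; Moussa 2019), and the required rank grows only as $\ln\rho$, whereas Lemma \ref{upper} uses degree of order $\sqrt\rho$. One might hope for the same saving with many templates. Equation (\ref{exponent}) rules this out for general linear models with photon noise.

The constructions borrow several ideas. The chain in section 3 is the tridiagonal worst case for iterative linear solvers (Nemirovski \& Yudin 1983). Converting polynomial degree into matrix rank by substituting sign patterns comes from communication complexity (Nisan \& Wigderson 1995; Shi \& Zhu 2009; Sherstov 2011). De Wolf (2003) used squares of linear forms for related purposes. The optimisation of $\sin^2\varphi/\varphi$ behind the constant $0.724$ also occurs in quantum search (Boyer et al.\ 1998).

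\section{Discussion}

For linear models with many parameters, MOPED attains the best limiting worst-case loss of any compression to $o(M^2)$ fixed linear combinations. When correlated noise is allowed, each further step costs one more power of $M$. For photon noise, the exponent needed to reach a given loss is within a factor $\pi/2$ of the same answer.

These are worst-case results. The examples are artificial, and their numbers of pixels grow rapidly with $M$. They do not conflict with the good performance which HJL found for smooth spectra with a few parameters. They show that a better guarantee for many parameters must use some property of the templates beyond the noise range $\rho$.

The bounds also depend on the weights being fixed, and on the gaussian measure of information in section 2. If the raw spectrum is kept, one can re-estimate the fiducial model and compress again, as HJL suggested. Our examples show that this can be far cheaper than adding fixed weights.

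Two questions remain open. We have not found the exact exponent for photon noise when $d_*\ge4$. For non-negative mixtures, Lemma \ref{upper} and Theorem \ref{mix} show that the exponent is of order $\ln(1/\eps)$ for small $\eps$ at fixed $\rho$, and is unbounded in $\rho$ at fixed $\eps$. We do not know whether it grows as fast as $\sqrt\rho$.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{photon}}

Take $\varphi=\pi/2$ in part (a) and $\varphi=7/6$ in part (b). Then $\sin^2\varphi/\varphi$ equals $2/\pi$ and $0.7246\ldots$ respectively. Choose $0<\eta<1$ such that
\begin{equation}\label{eta}
c<1+\frac{1-\eta}{1+\eta}\,\frac{d\sin^2\varphi}{\varphi}.
\end{equation}
For even $n$, put
\[
\Phi=\frac\varphi d\sum_{i=1}^n\sigma_i,\qquad \lambda=\frac{n\varphi}d,\qquad
p=\lceil(1+\eta)\lambda\rceil,\qquad j=\lfloor(1-\eta)\,n\sin^2\varphi\rfloor .
\]
We first construct $X$ and $W$, and find the limit of $\Lambda$ as $n\to\infty$.

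\emph{The spectrum.} We use Bernstein's theorem (Trefethen 2013, Theorem 8.2). Suppose a function is analytic, with modulus at most $\Gamma$, inside the ellipse with foci $\pm1$ and semi-axes $\cosh s$ and $\sinh s$. Then its Chebyshev truncation of degree $p$ has error at most $2\Gamma e^{-ps}/(e^s-1)$ on $[-1,1]$.

For $\cos(\lambda z)$ we may take $\Gamma=e^{\lambda\sinh s}$. Fix $s>0$ with $\sinh s<(1+\eta)s$. The error bound $\delta_n$ then tends to zero. Dividing the truncation by $1+\delta_n$ gives a real polynomial $Y$ of degree at most $p$, with $|Y(z)|\le1$ and $|Y(z)-\cos\lambda z|\le2\delta_n$ on $[-1,1]$. Put
\[
X=1-\kappa\,Y\Big(\frac1n\sum_i\sigma_i\Big).
\]
This takes values in $[1-\kappa,1+\kappa]$, and differs from $1-\kappa\cos\Phi$ by at most $2\delta_n$.

\emph{The test function.} Let $W$ consist of the terms of degree at least $j$ in the multilinear expansion of $\cos(d\Phi)$. In
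\[
e^{id\Phi}=\prod_{l=1}^n(\cos\varphi+i\sigma_l\sin\varphi),
\]
the squared moduli of the coefficients of degree $r$ sum to $\binom nr\sin^{2r}\varphi\,\cos^{2(n-r)}\varphi$. This is a binomial distribution with mean $n\sin^2\varphi$, so its mass below $j$ tends to zero. Taking real parts gives $\av{(W-\cos d\Phi)^2}\to0$.

\emph{The overlap.} Both $X$ and $1-\kappa\cos\Phi$ are at least $1-\kappa$. We may therefore replace $X$ by $1-\kappa\cos\Phi$ and $W$ by $\cos(d\Phi)$ in the three averages of (\ref{Lambda}), with errors tending to zero. Hence
\begin{equation}\label{limit}
\Lambda^2\to\frac{2g_d^2}{g_0(g_0+g_{2d})},\qquad
g_r=\lim_{n\to\infty}\left\langle\frac{\cos(r\Phi)}{1-\kappa\cos\Phi}\right\rangle .
\end{equation}
To evaluate $g_r$, insert the absolutely convergent series (\ref{poisson}) and use $\av{e^{ir\Phi}}=\cos^n(r\varphi/d)$.

If $\varphi=\pi/2$, this last average tends to 1 when $2d$ divides $r$, since $n$ is even, and to 0 otherwise. By (\ref{sums}), $g_0=g_{2d}=\coth\xi\,\coth(d\xi)$ and $g_d=\coth\xi/\sinh(d\xi)$. The limit in (\ref{limit}) is $\sech^2(d\xi)=\eps_d$.

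If $\varphi=7/6$, then $\varphi/\pi$ is irrational, and the average tends to 0 for every $r\ne0$. Thus $g_r=e^{-\xi r}\coth\xi$ for $r\ge0$, and the limit is $2/(1+e^{2d\xi})=1-\tanh(d\xi)$. This is at least $\eps_d/2$, because $\eps_d=(1-\tanh d\xi)(1+\tanh d\xi)$.

\emph{The count.} Fix $n$ so large that $\Lambda^2$ is as close to its limit as we wish, and that $c<1+j/p$, which is possible by (\ref{eta}). Now let $M\to\infty$, with $q=\lfloor(M/2^{n+1})^{1/p}\rfloor$. The sum in (\ref{M}) is at most $2^nq^p\le M/2$. Hence $D=mq^j$ is at least a positive constant times $M^{1+j/p}$, and $\rho M^c/D\to0$. Lemmas \ref{test} and \ref{signs} give $\liminf E_{\rm ph}(M,M^c)\ge\Lambda^2$, which proves both parts. \qed

\subsection*{Proof of Theorem \ref{explicit}}

Take $p=2$, $n=j=2d$ and $q=\lfloor\sqrt M/n\rfloor\ge2$. The sum in (\ref{M}) is
\[
nq+\tfrac12n(n-1)q^2\ \le\ \tfrac12n^2q^2\ \le\ M/2,
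\]
so $D\ge Mq^{2d}/2$. Put $\omega=n/\sqrt{\rho-1}$, and choose
\[
X=1+\omega^{-2}\Big(\sum_i\sigma_i\Big)^2,\qquad W=\prod_i\sigma_i .
\]
Then $1\le X\le\rho$, and
\[
\frac1X=\omega\int_0^\infty e^{-\omega s}\cos\Big(s\sum_i\sigma_i\Big)\,ds .
\]
Averaging over the signs, and using that $n$ is even and $W^2=1$, gives
\[
\Lambda=\frac{\int_0^\infty e^{-\omega s}\sin^ns\,ds}{\int_0^\infty e^{-\omega s}\cos^ns\,ds}.
\]
Let $\mathcal I=\int_{-\pi/2}^{\pi/2}e^{-\omega s}\cos^ns\,ds$. Splitting the numerator at multiples of $\pi$ shows that it equals
\[
\mathcal I\sum_{r\ge0}e^{-\pi\omega(r+1/2)}=\frac{\mathcal I}{2\sinh(\pi\omega/2)}.
\]
In the denominator, the interval $[0,\pi/2]$ contributes at most $\mathcal I/2$, because $\cos^ns$ is even and $e^{-\omega s}$ is decreasing. The rest contributes $\mathcal I\sum_{r\ge1}e^{-\pi\omega r}$, so the total is at most $\frac12\mathcal I\coth(\pi\omega/2)$. Hence
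\[
\Lambda\ \ge\ \sech(\pi\omega/2)=\sech\big(\pi d/\sqrt{\rho-1}\big),
\]
and Lemmas \ref{test} and \ref{signs} complete the proof. \qed

\section*{References}
\begingroup
\small\parindent=0pt\parskip=2pt

Alsing J., Wandelt B., 2018, MNRAS, 476, L60

Asgari M., Schneider P., 2015, A\&A, 578, A50

Bachmayr M., Cohen A., 2017, Math.\ Comp., 86, 701

Bachmayr M., Cohen A., Dahmen W., 2018, IMA J.\ Numer.\ Anal., 38, 1661

Beckermann B., Townsend A., 2017, SIAM J.\ Matrix Anal.\ Appl., 38, 1227 (arXiv:1609.09494)

Bloomfield P., Watson G.\,S., 1975, Biometrika, 62, 121

Boyer M., Brassard G., H\o yer P., Tapp A., 1998, Fortschr.\ Phys., 46, 493

Cohen A., Dahmen W., Dolbeault M., Somacal A., 2023, arXiv:2304.10971

de Wolf R., 2003, SIAM J.\ Comput., 32, 681

Graff P., Hobson M.\,P., Lasenby A., 2011, MNRAS, 413, L66

Heavens A.\,F., Jimenez R., Lahav O., 2000, MNRAS, 317, 965 (HJL)

Heavens A.\,F., Sellentin E., de Mijolla D., Vianello A., 2017, MNRAS, 472, 4244

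Moussa J.\,E., 2019, arXiv:1909.06911

Nemirovski A.\,S., Yudin D.\,B., 1983, Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester

Nisan N., Wigderson A., 1995, Combinatorica, 15, 557

Pyne S., Joachimi B., Gordon C., Lin K., 2026, arXiv:2609.04829

Sherstov A.\,A., 2011, SIAM J.\ Comput., 40, 1969

Shi Y., Zhu Y., 2009, Quantum Inf.\ Comput., 9, 444

Tegmark M., Taylor A.\,N., Heavens A.\,F., 1997, ApJ, 480, 22

Trefethen L.\,N., 2013, Approximation Theory and Approximation Practice. SIAM, Philadelphia

Tukey J.\,W., 1948, Ann.\ Math.\ Stat., 19, 91

\endgroup
\end{document}
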